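\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assume}{\bf Assumption}
\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newenvironment{pf}{\par{\it Proof:}}{\hfill$\blacksquare$\par}
\newcommand{\av}[1]{\left[#1\right]}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Exact Worst-Case Accuracy Loss of Federated Learning Empowered by Artificial Intelligence Generated Content}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server that pays for federated learning (FL) must predict the loss left by a group of clients whose real or AI-generated data are biased. Huang, Wu, Li and Chen bound this loss through the clients' mean gradient error $\Lambda$, with a coefficient that is exponential in the number of local steps. We give the sharp form of their theorem, assuming only that the global loss is smooth and $\mu$-strongly convex. The last global model converges at the optimal linear rate to the level $\Gamma^2/(2\mu)$, where $\Gamma$ is an explicit function of the clients' weights and errors. For every group of clients, $\Gamma$ is the smallest constant that is valid for all condition numbers and numbers of local steps. Moreover, $\Gamma=\Lambda$ if and only if no split into better and worse clients has mean errors more than $\Lambda$ apart. In that case we determine the worst-case loss exactly, for every horizon, number of local steps, admissible stepsize and condition number, from any initial loss above the limiting level. The server's optimal training length follows in closed form.
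\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) \cite{mcmahan} trains one model on data that stay on the clients' devices. A server that pays its clients recruits only some of them, and these may fill gaps in their data with artificial intelligence generated content (AIGC). Both choices bias the gradients away from the loss that the server wants to minimize. Before it sets a reward, the server therefore has to predict how much loss a given group will leave.

Huang, Wu, Li and Chen \cite[Theorem 1]{huang} base an incentive mechanism on such a prediction. For $\beta$-Lipschitz, $\rho$-smooth and $\mu$-strongly convex losses, they bound the excess loss after $T$ global iterations, each with $h$ local steps of size $\eta<1/\rho$, by
\begin{equation}\label{old}
\phi^{hT}\Theta+(1-\phi^{hT})\kappa_1\Lambda,\qquad
\phi=1-2\mu\eta+2\mu\rho\eta^2,\qquad
\kappa_1=\frac{\beta((1+\eta\rho)^h-1)}{\rho(1-\phi^h)}.
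\end{equation}
Here $\Theta$ is the initial excess loss and $\Lambda$ is the weighted mean of the clients' gradient errors.

Three issues remain. First, $\kappa_1$ is exponential in $h$. A standard argument removes this growth, but it replaces $\Lambda$ by the larger root-mean-square error. Second, it is not clear that $\Lambda$ is the right measure of a group. Errors add linearly in the distance to the optimum, but they need not do so in the square root of the loss, which is not convex. Third, a mechanism compares the costs of different groups and training lengths. A bound that is correct only up to a constant can rank these options wrongly.

In this paper we address these issues for the algorithm and the output of \cite{huang}, under weaker assumptions. Our contributions are the following.
\begin{itemize}
\item \textit{A sharp convergence bound.} Let $q=1-\eta\mu$. We define an \emph{ironed error} $\Gamma$ and prove that, for $\Theta\ge\Gamma^2/(2\mu)$, the excess loss is at most
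\[
\Big(q^{hT}\sqrt{\Theta}+(1-q^{hT})\,\Gamma/\sqrt{2\mu}\Big)^2
\]
(Theorem \ref{main}). Neither Lipschitz continuity nor convexity of the clients' losses is needed.
\item \textit{The exact worst case.} For groups that we call \emph{balanced}, $\Gamma=\Lambda$ and the bound is attained for every $T,h,\eta,\mu,\rho$. For any other group, the formula with $\Lambda$ is exact until the loss falls to an explicit level (Theorem \ref{exact}).
\item \textit{Optimality for every group.} No smaller constant independent of $h$ and $\rho$ can replace $\Gamma$, whatever the weights and errors (Theorem \ref{lower}). Balance is thus necessary and sufficient for the mean error to govern the loss for all parameters.
\end{itemize}

\section{System Model}
We describe the training process and the clients' attributes, and then state the convergence bound. Table \ref{notation} collects the notation.

\begin{table}[h]
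\caption{Main symbols.}\label{notation}
\centering
\begin{tabular}{c|l}
\hline
$\nu_k$, $\chi_k$ & Aggregation weight and gradient error of client $k$\\
$\av{c}_I$, $\av{c}$ & Weighted mean of $(c_k)$ over a set $I$, and over all participants\\
$\Lambda$, $\Delta$, $\Gamma$ & Mean error, largest gap, ironed error\\
$q$, $Z$ & $1-\eta\mu$ and $q^{hT}$\\
$\cE(w)$, $v_0$ & $2\mu(F(w)-F^*)$ and $\sqrt{2\mu\Theta}$\\
\hline
\end{tabular}
\end{table}

\subsection{AIGC-empowered Federated Learning}
The server wants to minimize a loss $F$ on a Euclidean space, defined by the real data of all candidate clients. It recruits clients $1,\dots,N$. Client $k$ trains on a loss $F_k$, defined by its local or its AIGC-enhanced dataset. It has batch size $B_k$ and weight $\nu_k=B_k/\sum_jB_j$.

As in \cite{huang}, $\|\nabla F_k-\nabla F\|\le\lambda_k$, where $\lambda_k>0$ refers to the dataset actually used, and a mini-batch gradient is within $\psi/\sqrt{B_k}$ of $\nabla F_k$. One global iteration can therefore be written as
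\begin{equation}\label{alg}
x_{k,0}=w^t,\qquad x_{k,j+1}=x_{k,j}-\eta\big(\nabla F(x_{k,j})-e_{k,j}\big),\qquad w^{t+1}=\sum_k\nu_kx_{k,h},
\end{equation}
where
\begin{equation}\label{err}
\|e_{k,j}\|\le\chi_k:=\lambda_k+\psi/\sqrt{B_k}.
\end{equation}
We allow any errors that satisfy \eqref{err}. They may change at every step of every iteration.

\subsection{Clients' Attributes}
Number the clients so that $\chi_1\le\dots\le\chi_N$, and put $t_k=\nu_1+\dots+\nu_k$ and $t_0=0$. For numbers or vectors $c_k$, let $\av{c}_I=\sum_{k\in I}\nu_kc_k/\sum_{k\in I}\nu_k$. We omit $I$ when it contains all participants. The mean error of \cite{huang} is $\Lambda=\av{\chi}$.

\subsubsection{Largest gap}
For a nondecreasing sequence $c$, define
\[
\Delta(c)=\max_{1\le k<N}\Big(\av{c}_{\{k+1,\dots,N\}}-\av{c}_{\{1,\dots,k\}}\Big),
\]
with $\Delta(c)=0$ if $N=1$. The $k$-th difference equals $(\av{c}-\av{c}_{\{1,\dots,k\}})/(1-t_k)$. Hence
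\begin{equation}\label{lorenz}
\Delta(c)\le\av{c}\quad\Longleftrightarrow\quad\sum_{j\le k}\nu_jc_j\ge t_k^2\av{c}\ \text{ for all }k.
\end{equation}
We call the group \emph{balanced} if $\Delta(\chi)\le\Lambda$. This holds for all weights if $\chi_N\le2\chi_1$. It also allows widely spread errors: equal weights and $\chi_k=k$ give $\Delta(\chi)=N/2$ and $\Lambda=(N+1)/2$.

\subsubsection{Ironed error}
Take the greatest convex minorant of the points $\big(t_k^2,\sum_{j\le k}\nu_j\chi_j\big)$, $0\le k\le N$. Let $m_k$ be its slope between $t_{k-1}^2$ and $t_k^2$, so that $0<m_1\le\dots\le m_N$. We define
\begin{equation}\label{gamma}
\Gamma^2=\sum_{k=1}^Nm_k^2\,(t_k^2-t_{k-1}^2).
\end{equation}
After sorting, $\Gamma$ takes $O(N)$ operations to compute. We call $k$ a \emph{vertex} if $k\in\{0,N\}$ or $m_k<m_{k+1}$.

\begin{prop}\label{iron}
\textit{Let $r_k=\chi_k/m_k$.
\begin{enumerate}
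\item For all $k$, $\sum_{j\le k}\nu_jr_j\ge t_k^2$. At a vertex $k$ equality holds, and $r_k\le2t_k\le r_{k+1}$ whenever these terms exist.
\item The sequence $r$ is nondecreasing, $\av{r}=1$, $\Delta(r)\le1$ and $\av{\chi^2/r}=\Gamma^2$.
\item $\max\{\Lambda^2,\frac12\av{\chi^2}\}\le\Gamma^2\le\av{\chi^2}$. We have $\Gamma=\Lambda$ if and only if the group is balanced, and $\Gamma^2=\av{\chi^2}$ only if all $\chi_k$ are equal.
\end{enumerate}}
\end{prop}
\begin{pf}
Between consecutive vertices $i<i'$ the minorant has a single slope $m$, and it meets the given points at both ends. Thus
\[
\sum_{i<j\le k}\nu_j\chi_j\ge m(t_k^2-t_i^2)\qquad(i\le k\le i'),
\]
with equality at $k=i'$. Dividing by $m$ and adding over these blocks gives the claims on partial sums. Subtracting neighboring partial sums at a vertex gives $r_k\le t_k+t_{k-1}$ and $r_{k+1}\ge t_{k+1}+t_k$. This proves 1).

The sequence $r$ is nondecreasing inside blocks, and across vertices by 1). Also $\av{r}=t_N^2=1$, so \eqref{lorenz} gives $\Delta(r)\le1$. Multiplying the block equalities by $m$ and adding gives $\av{\chi m}=\Gamma^2$. This proves 2).

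Since $\Lambda=\sum_km_k(t_k^2-t_{k-1}^2)$, Jensen's inequality gives $\Lambda\le\Gamma$, with equality exactly when the minorant is a straight line. By \eqref{lorenz}, this means that the group is balanced. From $r_k\le2$ we get $\Gamma^2\ge\frac12\av{\chi^2}$. Finally, $\Gamma^2=\sum_{j,k}\nu_j\nu_k\max\{m_j,m_k\}^2\ge\av{m^2}$, so
\[
\Gamma^2=2\av{\chi m}-\Gamma^2\le\av{2\chi m-m^2}\le\av{\chi^2}.
\]
Equality forces $m$ to be constant and $\chi=m$.
\end{pf}

\subsection{Model Accuracy Loss}
\begin{assume}\label{A}
The global loss $F$ is $\mu$-strongly convex and has a $\rho$-Lipschitz gradient, where $0<\mu<\rho$. The stepsize satisfies $0<\eta\le1/\rho$.
\end{assume}

Let $F^*=\min F$ and $\Theta=F(w^0)-F^*$. Throughout, $h,T\ge1$ and
\[
q=1-\eta\mu,\qquad Z=q^{hT},\qquad \cE(w)=2\mu(F(w)-F^*),\qquad v_0=\sqrt{2\mu\Theta}.
\]
A local step of client $k$ obeys the known estimate $\cE(x_{k,j+1})\le q\cE(x_{k,j})+(1-q)\chi_k^2$ for inexact gradients \cite{friedlander,ajalloeian}. With Jensen's inequality it gives the \emph{mean-square bound}
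\begin{equation}\label{ms}
\cE(w^T)\le Zv_0^2+(1-Z)\av{\chi^2},
\end{equation}
which we regard as standard. All our upper bounds come from the following finer estimate.

\begin{prop}\label{key}
\textit{Let Assumption \ref{A} hold. Let $c$ be a positive nondecreasing sequence with $\av{c}=\av{\chi^2/c}=L$. If $v\ge L$ and $Zv+(1-Z)L\ge\Delta(c)$, then
\[
\cE(w^T)\le\big(Zv+(1-Z)L\big)\big(Zv_0^2/v+(1-Z)L\big).
\]}
\end{prop}
The Appendix contains the proof.

\begin{thm}\label{main}
\textit{Under Assumption \ref{A}, every run of \eqref{alg}--\eqref{err} satisfies
\begin{equation}\label{new}
F(w^T)-F^*\le\frac1{2\mu}\begin{cases}\big(Zv_0+(1-Z)\Gamma\big)^2,& v_0\ge\Gamma,\\[2pt] Zv_0^2+(1-Z)\Gamma^2,& v_0<\Gamma.\end{cases}
\end{equation}}
\end{thm}
\begin{pf}
Take $c=\Gamma r$. By Proposition \ref{iron}, $\av{c}=\av{\chi^2/c}=\Gamma$ and $\Delta(c)\le\Gamma$. Apply Proposition \ref{key} with $v=\max\{v_0,\Gamma\}$.
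\end{pf}

\noindent\textbf{Remark} 1: A strongly convex function is not globally Lipschitz, so we read $\beta$ in \eqref{old} as a gradient bound on a region containing the iterates. Then $v_0\le\|\nabla F(w^0)\|\le\beta$. For $v_0\ge\Gamma$, expanding the square in \eqref{new} gives
\[
F(w^T)-F^*\le q^{2hT}\Theta+(1-q^{2hT})\frac{v_0}{2\mu}\Gamma .
\]
Here $q^2<\phi$ and $v_0\Gamma/(2\mu)\le\Theta$. Moreover, $1-\phi^h\le2\mu\eta h$ implies
\[
\kappa_1\ge\frac{\beta}{2\mu}\cdot\frac{(1+\eta\rho)^h-1}{\eta\rho h}.
\]
So for a balanced group we obtain \eqref{old} with a faster rate and with $\beta/(2\mu)$ in place of $\kappa_1$. For any group, our limiting level is at most $\chi_N\Lambda/(2\mu)$ for all $h$. By convexity of the square and Proposition \ref{iron}, \eqref{new} is also never worse than \eqref{ms}, and it is strictly better unless all errors are equal.

Like \eqref{old}, Theorem \ref{main} holds for every realization of the noise. In expectation, the noise term vanishes with the stepsize.

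\begin{cor}
\textit{Suppose also that each $F_k$ is $\mu$-strongly convex and $\rho$-smooth, and that the mini-batch gradients are unbiased given the past. Let $\Gamma_0$ be the ironed error of the numbers $\lambda_k$. Then
\[
\sqrt{\mathbb{E}\,\cE(w^T)}\le Z\max\{v_0,\Gamma_0\}+(1-Z)\Gamma_0+\psi\sqrt{\frac{\eta\rho N}{\sum_kB_k}}.
\]}
\end{cor}
\begin{pf}
Let $\tilde w^T$ be the output of the run with $\psi=0$. The map $x\mapsto x-\eta\nabla F_k(x)$ is a $q$-contraction. So a local step takes the mean squared distance between the two runs from $a$ to at most $q^2a+\eta^2\psi^2/B_k$. Jensen's inequality at each aggregation gives
\[
\mathbb{E}\|w^T-\tilde w^T\|^2\le\frac{\eta^2}{1-q^2}\sum_k\frac{\nu_k\psi^2}{B_k}\le\frac{\eta N\psi^2}{\mu\sum_kB_k}.
\]
Since $\|\nabla F\|^2\le2\rho(F-F^*)$, the function $\sqrt{\cE}$ is $\sqrt{\mu\rho}$-Lipschitz. Apply Theorem \ref{main} to $\tilde w^T$ and use Minkowski's inequality.
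\end{pf}

\section{Balanced Scenario}
We now show that the bound is attained, and derive the server's optimal training length.

\subsection{The Exact Worst Case}
Fix $\mu,\rho,\eta,h,T,\Theta$ and the clients' attributes. Let $W$ be the supremum of $F(w^T)-F^*$ over all dimensions, all $F$ satisfying Assumption \ref{A}, and all runs of \eqref{alg}--\eqref{err} with initial excess loss $\Theta$.

Our lower bounds use constant errors $e_{k,j}=\chi_k\hat e_k$, where the $\hat e_k$ are unit vectors. These arise with smooth, strongly convex clients and unbiased noise. Indeed, let $F_k=F-\lambda_k\langle\hat e_k,\cdot\rangle$, and let the noise be $\pm\psi\hat e_k/\sqrt{B_k}$ with fair independent signs. The required run then has positive probability, and it is certain if $\psi=0$. To make $F$ the average over all candidates, give each participant an unrecruited twin with the same data size and the loss $2F-F_k$.

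\begin{thm}\label{exact}
\textit{For any group, if $Zv_0+(1-Z)\Lambda\ge\max\{\Lambda,\Delta(\chi)\}$, then
\begin{equation}\label{W}
W=\Big(q^{hT}\sqrt\Theta+(1-q^{hT})\frac{\Lambda}{\sqrt{2\mu}}\Big)^2.
\end{equation}
In particular, for a balanced group \eqref{W} holds for all $T,h,\eta,\mu,\rho$ allowed by Assumption \ref{A} and all $\Theta\ge\Lambda^2/(2\mu)$.}
\end{thm}
\begin{pf}
The hypothesis implies $v_0\ge\Lambda$. Proposition \ref{key} with $c=\chi$ and $v=v_0$ gives the upper bound. For the lower bound take $F(x)=\mu x^2/2$ on the line, $w^0=v_0/\mu$ and $e_{k,j}=\chi_k$. Then $\mu w^T=Zv_0+(1-Z)\Lambda$.
\end{pf}

\noindent\textbf{Remark} 2: The value \eqref{W} depends on $h$ and $T$ only through $hT$. For a balanced group, frequent aggregation is thus of no help in the worst case. The limiting loss is quadratic in the errors. If noise is absent and data synthesis multiplies every $\lambda_k$ by $\theta$, as modeled in \cite{huang}, the limiting loss is multiplied by $\theta^2$, whereas \eqref{old} suggests $\theta$.

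\subsection{Server's Optimal Strategy}
Let $R>0$ be the payment to the recruited group per global iteration. Following \cite{huang}, the server weighs loss and payment by $\gamma_1,\gamma_2>0$. Its worst-case cost is $\gamma_1W+\gamma_2TR$.

\begin{prop}
\textit{Let the group be balanced and $v_0>\Lambda$. Put $\ell=-h\ln q$ and
\[
T^*=\frac1\ell\ln\frac{2(v_0-\Lambda)}{\sqrt{\Lambda^2+4\mu\gamma_2R/(\gamma_1\ell)}-\Lambda}.
\]
The worst-case cost is minimized at $\max\{1,\lfloor T^*\rfloor\}$ or at $\max\{1,\lceil T^*\rceil\}$.}
\end{prop}
\begin{pf}
With $y=e^{-\ell T}(v_0-\Lambda)$, the cost is $\gamma_1(\Lambda+y)^2/(2\mu)+\gamma_2TR$. It is convex in real $T$. Its derivative vanishes when $\gamma_1\ell y(\Lambda+y)=\mu\gamma_2R$, that is, at $T^*$.
\end{pf}

\section{Unbalanced Scenario}
For an unbalanced group, $\Gamma>\Lambda$. We show that this excess really occurs. The hard instance has one active coordinate for each linear piece of the minorant.

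\begin{thm}\label{lower}
\textit{For every group and all $\Theta\ge0$,
\begin{equation}\label{low}
W\ge(1-q^h)^2\frac{\Gamma^2}{2\mu}-\frac{\chi_N^2}{8(\rho-\mu)}.
\end{equation}
Hence, with the group and $\mu,\Theta,T$ fixed, $W\to\Gamma^2/(2\mu)$ as $\rho\to\infty$ and $\eta h\to\infty$.}
\end{thm}
\begin{pf}
Put $m_0=0$ and $a_i=(m_i^2-m_{i-1}^2)^{1/2}$. On $\mathbb{R}^N$ define
\[
F(x)=\frac\mu2\|x\|^2+\sum_iH_i(x_i),\qquad H_i(u)=\int_0^u\min\big\{(\rho-\mu)\max\{\xi,0\},\ t_{i-1}a_i\big\}\,d\xi .
\]
This loss satisfies Assumption \ref{A} and has minimum $0$ at the origin. Client $k$ has the constant error $r_k(a_1,\dots,a_k,0,\dots,0)$, whose norm is $r_km_k=\chi_k$. Start at a point with nonnegative coordinates and loss $\Theta$. Since $\eta\rho\le1$, all coordinates stay nonnegative.

Fix $i$ with $a_i>0$ and write $t=t_{i-1}$. Then $i-1$ is a vertex, so $\sum_{k\ge i}\nu_kr_k=1-t^2$. A local step of a client $k\ge i$ takes coordinate $i$ from $u$ to at least $qu+\eta(r_k-t)a_i$. After any global iteration, coordinate $i$ of the global model is therefore at least
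\[
\frac{1-q^h}{\mu}\,a_i\sum_{k\ge i}\nu_k(r_k-t)=\frac{1-q^h}{\mu}\,a_i(1-t).
\]
We have $H_i(u)\ge ta_iu-t^2a_i^2/(2(\rho-\mu))$ and $(1-t)^2+2t(1-t)=1-t^2$. It follows that
\[
F(w^T)\ge\frac{(1-q^h)^2}{2\mu}\sum_ia_i^2(1-t_{i-1}^2)-\frac{1}{2(\rho-\mu)}\sum_it_{i-1}^2a_i^2 .
\]
By summation by parts, the first sum is $\Gamma^2$. Let $j$ be the last vertex before $N$. The second sum is at most $t_j^2m_N^2$, which is at most $\chi_N^2/4$ because $r_N\ge2t_j$. This proves \eqref{low}. The limit follows from \eqref{low} and Theorem \ref{main}.
\end{pf}

\noindent\textbf{Remark} 3: Theorem \ref{main} thus fails for every group if $\Gamma$ is replaced by a smaller constant. By Proposition \ref{iron}, formula \eqref{W} holds for all parameters with $v_0\ge\Lambda$ if and only if the group is balanced. For an unbalanced group with fixed $h$ and $\rho$, we do not determine $W$ exactly outside the range of Theorem \ref{exact}.

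\section{Performance Evaluation}
We evaluate the formulas directly; no training experiment is involved.

\textbf{Dependence on local steps.} The MNIST parameters in \cite{huang} are $\rho=37.36$, $\mu=5.48$ and $\eta=0.01$. They give $\phi\approx0.931$ and $q^2\approx0.893$. The coefficient $\kappa_1$ exceeds $\beta/(2\mu)$ by factors of about $3.8$, $13$, $220$ and $2.4\cdot10^6$ for $h=5,10,20,50$.

\textbf{Dependence on the group.} Table \ref{groups} lists limiting losses in units of $1/(2\mu)$. The first two groups are balanced. The sharp value ranks the last group as worse than the fourth, while the mean error ranks it as better. The mean-square bound reverses the order of the third and fourth groups.

\begin{table}[h]
\caption{The mean, ironed and mean-square errors.}\label{groups}
\centering
\begin{tabular}{c|c|c|c|c}
\hline
Weights & Errors & $\Lambda^2$ & $\Gamma^2$ (sharp) & $\av{\chi^2}$\\
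\hline
equal & $(1,3)$ & $4$ & $4$ & $5$\\
equal & $(1,2,3,4)$ & $6.25$ & $6.25$ & $7.5$\\
equal & $(1,6)$ & $12.25$ & $13$ & $18.5$\\
equal & $(4,4)$ & $16$ & $16$ & $16$\\
$(0.9,0.1)$ & $(1,19)$ & $7.84$ & $20$ & $37$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
The closest work is \cite{huang}, whose model we use. The exponential drift factor in \eqref{old} appears earlier in Wang et al.\ \cite{wang19}, and the same measure of data quality has since been used for AIGC-assisted vehicular learning \cite{vehicular}. Error floors caused by biased gradients are analyzed in \cite{friedlander,ajalloeian}, and those caused by biased client selection in \cite{cho}. Removing the exponential factor needs only \eqref{ms}, whose limiting level is within a factor of two of ours. Our contribution is the exact level, the exact finite-time loss and the balance criterion.

When $F$ is the average of the participants' losses, the biases cancel and the error vanishes with the stepsize. Upper and lower bounds up to constants for that setting include \cite{khaled,woodworth,glasgow,patel}, and Mangold et al.\ \cite{mangold} expand the bias to first order. M.~Wang \cite{mwang} finds the exact worst-case distance from the fixed point to the optimum, for local steps on quadratics and for proximal updates on strongly convex losses. Her supremum ranges over the weights as well. These results do not cover a recruited subgroup with synthetic data. We know of no earlier exact bound on the last-iterate loss for prescribed weights and errors.

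Several ideas in the proof come from elsewhere. Choosing multipliers to be tight on a candidate worst case is the method of performance estimation \cite{drori}, which gives the rate $q^2$ for exact gradient descent \cite{taylor}. Zamani and Glineur \cite{zamani} compare an iterate with convex combinations of earlier iterates; we compare a client with convex combinations of better clients. Passing to a convex minorant is Myerson's ironing \cite{myerson}, and \eqref{lorenz} has the form of Landau's condition for tournament scores \cite{landau}.

\section{Conclusion}
We have replaced the convergence bound for AIGC-empowered FL by one with the optimal rate and the optimal uniform constant for every group of clients. For balanced groups it is the exact worst-case loss at every horizon. The exact value for unbalanced groups at a fixed condition number and a fixed number of local steps remains open.

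\appendix[Proof of Proposition \ref{key}]
We first analyze implicit gradient steps, by induction on the number of clients. We then reduce \eqref{alg} to such steps.

\subsection{A Potential Function}
\begin{lem}\label{quad}
\textit{Let $Q(u,u')=\frac A2\|u\|^2+C\langle u,u'\rangle+\frac{A'}2\|u'\|^2$. Suppose that, for scalar arguments, $Q$ has a stationary point $(u_0,u_0')$ with $u_0,u_0'>0$. If $C\le0$ or $A'\ge0$, then $Q\ge0$ in every dimension.}
\end{lem}
\begin{pf}
Stationarity gives $A=-Cu_0'/u_0$ and $A'=-Cu_0/u_0'$. So the two conditions are equivalent, and $Q=-C\|u_0'u-u_0u'\|^2/(2u_0u_0')$.
\end{pf}

Let $G$ be closed, proper and $1$-strongly convex. Fix $q\in(0,1)$, an integer $n\ge1$, a number $v>0$ and a positive nondecreasing sequence $c$. Put $z=q^n$. Suppose that $p_{k,0}=p_0\in\operatorname{dom}G$ for all $k$, and that
\begin{equation}\label{imp}
e_{k,j}-\frac q{1-q}(p_{k,j+1}-p_{k,j})\in\partial G(p_{k,j+1}),\qquad\|e_{k,j}\|\le\chi_k\qquad(0\le j<n).
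\end{equation}

To a triple $(\zeta,b,Y)$ with $0\le Y<b$ and $0<\zeta b\le1$ we attach the numbers
\[
X=b+Y-\zeta bY,\qquad s=\frac1b,\qquad\sigma=s-\zeta,\qquad K=\frac{\sigma Y}{X-Y},
\]
and the potential
\[
\Phi_{\zeta,b,Y}(p,y)=sG(p)-\sigma G(y)-\frac K2\|p-y\|^2 .
\]
Substitution gives
\begin{equation}\label{ids}
s(X-Y)=1-\zeta Y>0,\qquad K(X-Y)=\sigma Y=sX-1,\qquad s-K=\frac{b-Y}{b^2(1-\zeta Y)}.
\end{equation}

Let $I$ be a set of consecutive clients. Let $\Delta_I$ be the largest gap of $c$ restricted to $I$, with renormalized weights, and let $p_I=\av{p_{\cdot,n}}_I$. From now on $\zeta=z/v$. We call $(b,Y)$ \emph{admissible for $I$} if
\begin{equation}\label{adm}
0\le Y<b\le v,\qquad X=zv+(1-z)\av{c}_I,\qquad(1-z)\Delta_I\le(1-\zeta b)(b-Y).
\end{equation}

\begin{lem}\label{group}
\textit{If $(b,Y)$ is admissible for $I$, then for all $y\in\operatorname{dom}G$,
\[
\Phi_{\zeta,b,Y}(p_I,y)\le\zeta G(p_0)+\frac{1-z}2\av{\chi^2/c}_I .
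\]}
\end{lem}
The next two subsections prove this by induction on $|I|$.

\subsection{One Client}
Let $I=\{k\}$. By \eqref{adm},
\[
(1-z)c_k=b+Y(1-\zeta b)-zv\le2b-z(b^2/v+v)\le2b(1-z),
\]
so $c_k\le2b$. For $0\le j\le n$ put
\[
\zeta_j=q^j/v,\qquad X_j=q^jv+(1-q^j)c_k,\qquad b_j=\frac{X_j-Y}{1-\zeta_jY}.
\]
The number $b_j$ is the mean of $v$ and $c_k-Y$ with weights proportional to $q^j(1-Y/v)$ and $1-q^j$. It is therefore monotone in $j$. As $b_0=v$ and $b_n=b$, it is nonincreasing and lies between $b$ and $v$.

Let $s_j,\sigma_j,K_j$ belong to the triple $(\zeta_j,b_j,Y)$, whose value of $X$ is $X_j$. Put $\Phi_j=\Phi_{\zeta_j,b_j,Y}(p_{k,j},y)$. Then $\Phi_0=G(p_0)/v$, so it suffices to prove
\begin{equation}\label{step}
\Phi_{j+1}\le q\Phi_j+(1-q)\frac{\chi_k^2}{2c_k}.
\end{equation}

For the rest of this subsection, $s,\sigma,K,X,p,e$ refer to step $j$, and a prime marks step $j+1$. Put
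\[
u=p-y,\qquad u'=p'-y,\qquad d=s'-qs=\sigma'-q\sigma\ge0,\qquad M=qs(u'-u)+du'=s'u'-qsu .
\]
Let $g=e-\frac q{1-q}(u'-u)$, which lies in $\partial G(p')$. Strong convexity gives
\begin{align*}
\Phi_{j+1}-q\Phi_j&=qs\big(G(p')-G(p)\big)+d\big(G(p')-G(y)\big)-\frac{K'}2\|u'\|^2+\frac{qK}2\|u\|^2\\
&\le\langle g,M\rangle-\frac{qs}2\|u'-u\|^2-\frac{d+K'}2\|u'\|^2+\frac{qK}2\|u\|^2 .
\end{align*}
Also $\langle e,M\rangle\le\frac{(1-q)\chi_k^2}{2c_k}+\frac{c_k\|M\|^2}{2(1-q)}$. So \eqref{step} follows if
\[
Q(u,u')=\frac q{1-q}\langle u'-u,M\rangle-\frac{c_k\|M\|^2}{2(1-q)}+\frac{qs}2\|u'-u\|^2+\frac{d+K'}2\|u'\|^2-\frac{qK}2\|u\|^2
\]
is nonnegative.

Consider the scalar point $(u,u')=(X-Y,X'-Y)$, whose entries are positive. There $M=1-q$ by \eqref{ids}, and $\frac q{1-q}(u'-u)=c_k-X'$. Using \eqref{ids} again,
\begin{align*}
\partial_{u'}Q&=q+s'(c_k-X')-s'c_k+(1-q)+(s'X'-1)=0,\\
\partial_uQ&=-q-qs(c_k-X')+qsc_k-qs(X'-X)-q(sX-1)=0.
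\end{align*}
The coefficient of $\langle u,u'\rangle$ in $Q$ is
\[
-\frac{q}{1-q}(s+s'-c_kss')=-\frac{qss'}{1-q}(b_j+b_{j+1}-c_k)\le0 .
\]
Lemma \ref{quad} gives $Q\ge0$.

\subsection{Merging Two Groups}
Let $|I|\ge2$. Split $I$ into a lower part $I_1$ and an upper part $I_2$ at a cut that attains $\Delta_I$. Let $\omega_1,\omega_2$ be their relative weights, so that $\omega_1+\omega_2=1$.

\textit{1) The parts have smaller gaps.} We claim that
\begin{equation}\label{sub}
\Delta_{I_1}\le\omega_1\Delta_I,\qquad\Delta_{I_2}\le\omega_2\Delta_I .
\end{equation}
Let $J$ be a nonempty proper initial part of $I_1$, with relative weight $t$ in $I$. Then $\av{c}_I-\av{c}_J\le(1-t)\Delta_I$, while $\av{c}_I-\av{c}_{I_1}=(1-\omega_1)\Delta_I$. The gap of the cut after $J$ inside $I_1$ is therefore
\[
\frac{\av{c}_{I_1}-\av{c}_J}{1-t/\omega_1}\le\frac{(\omega_1-t)\Delta_I}{1-t/\omega_1}=\omega_1\Delta_I .
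\]
Reversing the order and the sign of $c$ gives the second inequality.

\textit{2) Parameters for the parts.} Put $D=(1-z)\Delta_I$ and $\delta=(1-\zeta b)(b-Y)$. Then $0\le D\le\delta$, and $\delta>0$ because $\zeta b\le z<1$. Assign $(b_1,Y)$ to $I_1$ and $(b,Y_2)$ to $I_2$, where
\[
b_1=b-\frac{\omega_2D}{1-\zeta Y},\qquad Y_2=Y+\frac{\omega_1D}{1-\zeta b}.
\]
In this subsection, subscripts $1$ and $2$ refer to these two pairs. We have $X_1=X-\omega_2D$ and $X_2=X+\omega_1D$, as \eqref{adm} requires. Since $1-\zeta Y\ge1-\zeta b$,
\begin{equation}\label{slack}
(1-\zeta b)(b_1-Y)\ge\delta-\omega_2D\ge\omega_1\delta,\qquad(1-\zeta b)(b-Y_2)=\delta-\omega_1D\ge\omega_2\delta .
\end{equation}
Together with $b_1\le b$ and \eqref{sub}, this shows that both pairs are admissible.

Let $\alpha=(Y_2-Y)/(X_1-Y)\ge0$. We have $X_2-Y_2=b(1-\zeta Y_2)\ge\delta\ge X_2-X_1$. Hence $Y_2\le X_1$ and $\alpha\le1$. The definitions give $s_2=s$, $\sigma_2=\sigma$ and
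\begin{equation}\label{flow}
\sigma(Y_2-Y)=s\omega_1D,\qquad\omega_1(s_1-s)=\omega_1(\sigma_1-\sigma)=\frac{\omega_1\omega_2D}{bb_1(1-\zeta Y)}=\omega_2\sigma\alpha .
\end{equation}

\textit{3) Combining the potentials.} Write $p_1=p_{I_1}$ and $p_2=p_{I_2}$. Put $u_i=p_i-y$ and $y_2=\alpha p_1+(1-\alpha)y\in\operatorname{dom}G$. By the induction hypothesis, it suffices to show that
\[
\Psi=\omega_1\Phi_{\zeta,b_1,Y}(p_1,y)+\omega_2\Phi_{\zeta,b,Y_2}(p_2,y_2)-\Phi_{\zeta,b,Y}(p_I,y)\ge0 .
\]
By \eqref{flow}, the terms of $\Psi$ that contain $G$ add up to
\[
s\big(\omega_1G(p_1)+\omega_2G(p_2)-G(p_I)\big)+\omega_2\sigma\big(\alpha G(p_1)+(1-\alpha)G(y)-G(y_2)\big).
\]
Strong convexity therefore gives $\Psi\ge Q(u_1,u_2)$, where
\begin{align*}
2Q(u_1,u_2)={}&s\omega_1\omega_2\|u_2-u_1\|^2+\omega_2\sigma\alpha(1-\alpha)\|u_1\|^2+K\|\omega_1u_1+\omega_2u_2\|^2\\
&-\omega_1K_1\|u_1\|^2-\omega_2K_2\|u_2-\alpha u_1\|^2 .
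\end{align*}
At the scalar point $u_i=X_i-Y>0$ we have $u_2-u_1=D$, $\alpha u_1=Y_2-Y$ and $\omega_1u_1+\omega_2u_2=X-Y$. By \eqref{ids} and \eqref{flow},
\begin{align*}
\partial_{u_2}Q&=s\omega_1\omega_2D+\omega_2\sigma Y-\omega_2\sigma Y_2=0,\\
\partial_{u_1}Q&=-s\omega_1\omega_2D+\omega_2\sigma(1-\alpha)(Y_2-Y)-\omega_1(\sigma_1-\sigma)Y+\omega_2\sigma\alpha Y_2=0 .
\end{align*}
The coefficient of $\|u_2\|^2$ in $2Q$ is $\omega_2\big((s-K_2)-\omega_2(s-K)\big)$. It is nonnegative, because \eqref{ids}, \eqref{slack} and $Y_2\ge Y$ give
\[
s-K_2=\frac{b-Y_2}{b^2(1-\zeta Y_2)}\ge\frac{\omega_2(b-Y)}{b^2(1-\zeta Y)}=\omega_2(s-K).
\]
Lemma \ref{quad} gives $Q\ge0$. This proves Lemma \ref{group}.\hfill$\blacksquare$

\subsection{From Implicit Steps to Local Training}
We show that one global iteration satisfies
\begin{equation}\label{round}
\frac{\cE(w^{t+1})}{v'}\le q^h\,\frac{\cE(w^t)}{v}+(1-q^h)L,\qquad v'=q^hv+(1-q^h)L,
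\end{equation}
whenever $v\ge L$ and $v'\ge\Delta(c)$. Proposition \ref{key} follows by applying \eqref{round} along the nonincreasing sequence $q^{ht}v+(1-q^{ht})L$, $0\le t\le T$.

\textit{1) Normalization.} Translate so that $F$ has minimum $0$ at the origin. Multiply $F$, the errors, $\chi$, $c$ and $v$ by $q/\mu$, and divide $\eta$ by the same factor. This changes neither the iterates, nor $q$, nor the validity of \eqref{round}. We may thus assume that $\mu=q$ and $\eta=(1-q)/q$.

\textit{2) The implicit sequence.} We use two standard facts \cite{bc}. A closed proper convex function is $a$-strongly convex if and only if its conjugate is differentiable with a $1/a$-Lipschitz gradient. For such a function $G$, the Moreau envelope $x\mapsto\min_p\{G(p)+\|x-p\|^2/(2\eta)\}$ has conjugate $G^{\mathrm c}+\frac\eta2\|\cdot\|^2$, and its gradient is $(x-p)/\eta\in\partial G(p)$, where $p$ is the minimizer.

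Since $\eta\le1/\rho$, the function $F^{\mathrm c}-\frac\eta2\|\cdot\|^2$ is convex. Its gradient is Lipschitz with constant $1/\mu-\eta=1$. Its conjugate $G$ is therefore $1$-strongly convex, and
\begin{equation}\label{moreau}
F(x)=\min_p\Big\{G(p)+\frac{\|x-p\|^2}{2\eta}\Big\}.
\end{equation}
The minimizer is $p=x-\eta\nabla F(x)$, and $\nabla F(x)\in\partial G(p)$. In particular $G(0)=0$.

Put $p_{k,j}=x_{k,j}-\eta\nabla F(x_{k,j})$. Then $x_{k,j+1}=p_{k,j}+\eta e_{k,j}$, so \eqref{imp} holds. From $\|\nabla F\|^2\ge2\mu F$ we get
\[
2G(p_0)=2F(w^t)-\eta\|\nabla F(w^t)\|^2\le2qF(w^t)=\cE(w^t).
\]

\textit{3) The first $h-1$ steps.} Let $n=h-1$, $z=q^n$, $\bar p=\av{p_{\cdot,n}}$ and $V=zv+(1-z)L$. Then $v'\le V\le v$. We claim that
\begin{equation}\label{root}
\frac{2G(\bar p)}V\le z\,\frac{\cE(w^t)}v+(1-z)L .
\end{equation}
For $h=1$ this is the bound on $G(p_0)$. For $h\ge2$, the pair $(b,Y)=(V,0)$ is admissible for the whole group, because $(1-zV/v)V\ge(1-z)\Delta(c)$. Lemma \ref{group} with $y=0$ then gives \eqref{root}.

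\textit{4) The last step.} We have $w^{t+1}=\bar p+\eta\bar e$ with $\bar e=\av{e_{\cdot,h-1}}$. By the Cauchy--Schwarz inequality, $\|\bar e\|\le\av{\chi}\le(\av{c}\av{\chi^2/c})^{1/2}=L$. Note that $v'=qV+(1-q)L$, and put $\tau=v'/V\in(0,1]$. Taking $p=\tau\bar p$ in \eqref{moreau} and using strong convexity between $0$ and $\bar p$ gives
\[
\cE(w^{t+1})\le2q\tau G(\bar p)-q\tau(1-\tau)\|\bar p\|^2+\frac{\|q(1-\tau)\bar p+(1-q)\bar e\|^2}{1-q}.
\]
The vector in the last term is a combination of $\tau\bar p$ and $v'\bar e/L$ with the nonnegative coefficients $q(1-\tau)/\tau$ and $(1-q)L/v'$. These coefficients add up to $1-q$. By convexity of the squared norm, the last term is at most $q\tau(1-\tau)\|\bar p\|^2+(1-q)Lv'$. Hence
\[
\frac{\cE(w^{t+1})}{v'}\le q\,\frac{2G(\bar p)}V+(1-q)L .
\]
Substituting \eqref{root} proves \eqref{round}, and with it Proposition \ref{key}.\hfill$\blacksquare$

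\end{document}
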